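\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}{Fact}
\newenvironment{sketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\one}{\mathbf{1}}

\title{The Minimax Regret of Differentially Private Online Learning\\ with Full Information in an Adversarial Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of differentially private prediction with expert advice against an oblivious adversary. For $K$ actions, $T$ rounds, $\epsilon\le1$ and $0\le\delta\le T^{-2}$, it is within a universal constant factor of
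\[
\min\left\{T,\ \sqrt{T\ln K}+\frac{\ln K}{\epsilon}\left(\ln(e+\epsilon T)+\min\left\{\ln K,\sqrt{\ln K\,\ln(1/\delta)}\right\}\right)\right\}.
\]
The upper bound has two ingredients. The first is a purely private mechanism that outputs one sign per round, whose mean is proportional to a bounded running sum. It takes the place of tree-based counting and costs a single factor of $\ln T$. The second is a reduction from $K$ actions to two, in which every reward vector influences only $O(\ln K)$ exponential-weights samples, however long the horizon. The lower bounds show that the price of privacy for i.i.d.\ rewards, $\ln(K)/\epsilon$, cannot be attained for adversarial rewards, in its dependence on either $T$ or $K$.
\end{abstract}

\section{Introduction}

In online learning with full information, also called prediction with expert advice, a learner picks one of $K$ actions in each of $T$ rounds. It earns the reward of that action and then sees the rewards of all actions. Its regret is its expected shortfall from the best single action. If each reward vector describes a different person, the sequence of actions should reveal little about any one vector. Differential privacy makes this precise, and its cost in regret has been studied since the work of Dwork, Naor, Pitassi and Rothblum \cite{DNPR}. That cost depends on how the rewards are generated.

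\paragraph{(I) Stochastic environment.}
For i.i.d.\ rewards and $\epsilon$-differential privacy, Hu, Huang, Mehta and Hegde \cite{HHMH} proved a lower bound of order $\sqrt{T\ln K}+\ln(K)/\epsilon$. Their algorithm, which updates rarely and discards old data, has the privacy term $\ln(K)\ln(T)/\epsilon$. They also proved gap-dependent versions of both bounds, and asked whether the extra logarithm is needed. Cesari and Colomboni \cite{CC} recently matched the gap-dependent lower bound. The price of privacy for i.i.d.\ rewards is therefore $\ln(K)/\epsilon$.

\paragraph{(II) Adversarial environment.}
Without privacy, dropping the i.i.d.\ assumption leaves the minimax rate $\sqrt{T\ln K}$ unchanged. With pure privacy, an adversary that reacts to the learner can force linear regret when $K\ge2T$ and $\epsilon\le1/10$ \cite{AFKT1}. Attention has thus turned to oblivious adversaries, which fix an arbitrary reward sequence in advance. For a long time, every known privacy term in this setting was polynomial in $K$ or $T$ \cite{AS,AFKT1,AKLT}. A recent preprint \cite{Few} makes it polylogarithmic. Ignoring doubly logarithmic factors, its regret is of order
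\begin{equation}\label{eq:prior}
\sqrt T\,\ln^2T\,\ln^2K+\frac{\ln^9T\,\ln^5K}{\epsilon}.
\end{equation}
This leaves open what the price of privacy actually is. We answer that question up to constant factors, for both pure and approximate privacy.

\subsection{Preview of Results}

Let $\Reg^*(T,K,\epsilon,\delta)$ be the minimax regret of $(\epsilon,\delta)$-differentially private algorithms against an oblivious adversary. Define
\[
\Gamma:=\min\left\{\ln K,\ \sqrt{\ln K\,\ln(1/\delta)}\right\},
\]
so that $\Gamma=\ln K$ when $\delta=0$. All constants hidden by $O$, $\Omega$ and $\Theta$ are universal.

\begin{theorem}\label{thm:main}
For all $T\ge2$, $K\ge2$, $\epsilon\in(0,1]$ and $\delta\in[0,T^{-2}]$,
\[
\Reg^*(T,K,\epsilon,\delta)=\Theta\left(\min\left\{T,\ \sqrt{T\ln K}+\frac{\ln K}{\epsilon}\bigl(\ln(e+\epsilon T)+\Gamma\bigr)\right\}\right).
\]
\end{theorem}

The two privacy terms have different causes. The term $\ln(K)\ln(e+\epsilon T)/\epsilon$ is the cost of not knowing \emph{when} the informative rounds occur. It is essentially the term that proved removable for i.i.d.\ rewards. The term $\Gamma\ln(K)/\epsilon$ is the cost of privately selecting about $\ln K$ different good actions instead of one.

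We first treat two actions. The main tool is Sign-Tracker (Algorithm~\ref{alg:tracker}), which reads a stream of numbers and outputs a sign in every round. While the running sum stays in a window of width $O(\ln(T)/\epsilon)$, the mean of the sign is proportional to the sum, up to a negligible error. The signs follow a two-state Markov chain. Pure privacy holds because the chain's flips alternate in direction, so that their privacy losses cancel. From this we build Duel (Algorithm~\ref{alg:duel}), whose regret is $O(\sqrt T+\ln(T)/\epsilon)$.

For $K$ actions we give Scout-Hedge (Algorithm~\ref{alg:scout}). It works in phases, and in each phase it runs Duels on a pool of constant size sampled with exponential weights. Each new pool uses up privacy. We arrange that every phase but the last also earns, on average, a surplus over the exponential-weights potential. After $O(\ln K)$ phases the surplus pays for discarding all data and starting again. No reward vector is therefore used in more than $O(\ln K)$ phases.

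Our lower bounds adapt a construction from private online classification for the first privacy term. For the second, they combine fingerprinting with actions that die at random times.

\section{Problem Setting}

\subsection{Full Information with an Oblivious Adversary}

Before play begins, the adversary fixes reward vectors $X(1),\dots,X(T)\in[0,1]^K$. The learner knows $K$ and $T$. In round $t$ it chooses $J_t\in[K]$ using $X(1),\dots,X(t-1)$ and its own randomness, and then observes $X(t)$. Its regret is
\[
\Reg(T):=\max_{i\in[K]}\sum_{t=1}^TX_i(t)-\E\left[\sum_{t=1}^TX_{J_t}(t)\right].
\]

\subsection{Differentially Private Online Learning}

\begin{definition}
An algorithm is $(\epsilon,\delta)$-differentially private (DP) if
\[
\PP_X\{(J_1,\dots,J_T)\in E\}\le e^\epsilon\,\PP_{X'}\{(J_1,\dots,J_T)\in E\}+\delta
\]
for every $E\subseteq[K]^T$ and all reward sequences $X,X'$ that differ in one round. When $\delta=0$ we say it is $\epsilon$-DP.
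\end{definition}

For $\delta=0$ this is the definition used in \cite{HHMH}. We apply the same terminology to the outputs of subroutines. The quantity $\Reg^*(T,K,\epsilon,\delta)$ is the infimum of $\sup_X\Reg(T)$ over all $(\epsilon,\delta)$-DP algorithms.

\section{Background and Related Work}

\paragraph{Non-private learning.}
Hedge \cite{FS} has regret $O(\sqrt{T\ln K})$, which is optimal \cite{CBL}. We use its log-sum-exp potential. Restricting play to a small, changing pool of actions is an established idea in learning with limited memory \cite{PZ}.

\paragraph{Private learning: upper bounds.}
Agarwal and Singh \cite{AS} used tree-based counting \cite{DNPR,CSS} to obtain regret $O(\sqrt{T\ln K}+K\ln K\ln^2T/\epsilon)$. We share their observation that, against an oblivious adversary, only the marginal law of each $J_t$ matters. Asi, Feldman, Koren and Talwar \cite{AFKT1} saved privacy by sampling from Hedge rarely, which gives $O(\sqrt T\ln(K)/\epsilon)$ for $\delta=0$. For $\delta>0$, that approach reaches $\sqrt{T\ln K}+T^{1/3}\ln(K)/\epsilon^{2/3}$, up to logarithms in $T$ and $1/\delta$ \cite{AKLT}.

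When some action has zero loss, the sparse vector technique and the exponential mechanism give privacy terms that grow as $\ln^2K$ for $\delta=0$ and as $\ln^{3/2}K$ for $\delta>0$ \cite{AFKT2}. Theorem~\ref{thm:main} shows that these are the correct exponents for arbitrary rewards. Li and Ye \cite{LY} study private bounds for small losses. The closest earlier result is \eqref{eq:prior}, whose algorithm also follows only a few actions at a time \cite{Few}. Our epochs discard old data to limit its reuse, as in \cite{HHMH}.

\paragraph{Private learning: lower bounds.}
The $\Omega(\ln(K)/\epsilon)$ bound of \cite{HHMH} applies here too. A mistake count that grows as $\ln T$ is known to be unavoidable in private online classification \cite{CLNSS,DSS,LWY}. Theorem~\ref{thm:lbtime} is a version of that phenomenon with the sharp dependence on $\epsilon$, and its hard sequences follow Li, Wang and Ye \cite{LWY}. Theorem~\ref{thm:lbselect} uses two ideas of Steinke and Ullman: Beta priors for selection lower bounds \cite{SU17}, and group privacy to obtain the dependence on $\delta$ \cite{SU16}. We prove both theorems in full.

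\section{An Optimal Private Algorithm for Two Actions}

Let $z_t:=X_2(t)-X_1(t)\in[-1,1]$ and $S_t:=z_1+\dots+z_t$, with $S_0=0$.

\paragraph{Why unbiasedness matters.}
Suppose the probability of playing action $2$ is tilted by an amount proportional to $S_{t-1}$. The tilt earns a multiple of
\begin{equation}\label{eq:square}
\sum_{r=1}^tz_rS_{r-1}=\frac12\Bigl(S_t^2-\sum_{r=1}^tz_r^2\Bigr)\ge\frac{S_t^2-t}{2},
\end{equation}
whatever path the sums take. The tilt may be very noisy, provided its mean is right. A small bias, in contrast, can be exploited in every round. Tree-based counters are unbiased, but under pure privacy their noise is of order $\ln^{3/2}(T)/\epsilon$, which is too large for Theorem~\ref{thm:main}.

\paragraph{Notation and alarms.}
All subroutines share a parameter $\gamma\in(0,1]$. Put $\alpha:=16\ln(T)/\gamma$, and note that $\alpha\ge1/\gamma\ge1$. An \emph{alarm} is a run of the AboveThreshold mechanism \cite{DR}. Given a threshold $\theta$ and queries $Q_1,Q_2,\dots$, it draws independent Laplace variables $\xi_0\sim\Lap(2/\gamma)$ and $\xi_t\sim\Lap(4/\gamma)$. It rings at the first $t$ with $Q_t+\xi_t\ge\theta+\xi_0$ and then halts.

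For the regret analysis only, we use \emph{clipped alarms}, whose noise variables are clipped to $[-\alpha/2,\alpha/2]$. Clipping changes each variable with probability at most $T^{-2}$. A clipped alarm has two properties:
\begin{itemize}
\item[(A1)] If it rings at time $t$, then $Q_t\ge\theta-\alpha$.
\item[(A2)] If $Q_t\ge\theta+\alpha$, then it has rung by time $t$.
\end{itemize}

\subsection{Sign-Tracker}

Algorithm~\ref{alg:tracker} is easiest to describe in continuous time. A hidden variable $u$ accumulates the input and relaxes towards zero at a speed set by a random rate $\lambda$. The visible sign $\sigma$ is attracted to the sign of $u$.

\begin{algorithm}[H]
\caption{Sign-Tracker}\label{alg:tracker}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\gamma$, a width $W\ge2\alpha$, and a stream $z_1,z_2,\ldots\in[-1,1]$
\STATE \textbf{Initialization:} Draw $\ln\lambda$ uniformly from $[-6\gamma W,6\gamma W]$ and $\sigma(0)$ uniformly from $\{-1,1\}$. Set $u(0)=0$.
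\FOR{$t=1,2,\dots$}
\STATE Over $s\in[t-1,t)$, let $\dot u(s)=-\lambda\sinh u(s)$, and flip $\sigma(s)$ at rate $\frac\lambda2e^{-\sigma(s)u(s)}$.
\STATE Output $\sigma_t:=\sigma(t)$. Then read $z_t$ and set $u(t)=u(t^-)+\gamma z_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Remarks for Algorithm~\ref{alg:tracker}.}
(a) Each round has a closed form. With $u_0=u(t-1)$ and $u_1=u(t^-)$, we have $\tanh(u_1/2)=e^{-\lambda}\tanh(u_0/2)$. The conditional mean of $\sigma(t)$ is $\lambda\sinh u_1+\sigma(t-1)\sinh u_1/\sinh u_0$, where the ratio is read as $e^{-\lambda}$ if $u_0=0$. (b) The design was suggested by the play operator of hysteresis theory \cite{BS}, whose output is $1$-Lipschitz in its width. Here $\gamma S-u$ is a smoothed play operator, and $-\ln\lambda$ acts as the width.

\begin{theorem}\label{thm:trackerdp}
Algorithm~\ref{alg:tracker} is $4\gamma$-DP.
\end{theorem}

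\begin{proof}
We fix $\lambda$ and prove the claim for the whole path of $\sigma$ on $[0,T]$. With respect to a measure that does not depend on the input, a right-continuous path that flips at times $s_1<\dots<s_k$ has density
\[
\frac12\,\prod_{j=1}^k\frac\lambda2e^{\sigma(s_j)u(s_j)}\cdot\exp\Bigl(-\int_0^T\frac\lambda2e^{-\sigma(s)u(s)}\,ds\Bigr).
\]
Let $u$ and $\tilde u$ come from streams that differ only in round $t_0$, and put $d=\tilde u-u$. Then $d=0$ before $t_0$, and by symmetry we may assume $0\le d(t_0)\le2\gamma$. From $t_0$ on, $d$ is continuous and $\dot d=-\lambda(\sinh\tilde u-\sinh u)$ between integer times. Solutions of the differential equation cannot cross, so $d$ is nonnegative and nonincreasing on $[t_0,T]$.

The logarithms of the two products differ by $\sum_j\sigma(s_j)d(s_j)$. The signs $\sigma(s_j)$ alternate, so this sum has absolute value at most $d(t_0)$. For the integrals, either value of $\sigma$ gives
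\[
\frac\lambda2\bigl|e^{-\sigma\tilde u}-e^{-\sigma u}\bigr|\le\frac\lambda2\bigl(e^{\tilde u}-e^u+e^{-u}-e^{-\tilde u}\bigr)=-\dot d .
\]
Hence the integrals also differ by at most $d(t_0)$. The two log-densities differ by at most $4\gamma$.
\end{proof}

\begin{theorem}\label{thm:trackermean}
If $t\le T$ and $|S_r|\le2W$ for all $r<t$, then $\bigl|\E[\sigma_t]-\frac{S_{t-1}}{12W}\bigr|\le\frac1T$.
\end{theorem}

\begin{proof}
Write $u_\lambda$ to show the dependence on $\lambda$, and let $\omega=6\gamma W$. By the forward equation of the chain, $v(s)=\E[\sigma(s)\mid\lambda]$ is the continuous solution of
\[
\dot v=\lambda\sinh u_\lambda-\lambda v\cosh u_\lambda,\qquad v(0)=0.
\]
Differentiating $\dot u_\lambda=-\lambda\sinh u_\lambda$ in $\lambda$ shows that $-\lambda\,\partial u_\lambda/\partial\lambda$ solves the same linear equation. It also starts at zero, and it is continuous because the jumps of $u_\lambda$ do not depend on $\lambda$. Thus $v=-\partial u_\lambda/\partial\ln\lambda$. Averaging over $\ln\lambda$ gives
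\[
\E[\sigma_t]=\frac{u_{e^{-\omega}}(t^-)-u_{e^{\omega}}(t^-)}{2\omega}.
\]
For $\lambda=e^\omega$, note that $|u_\lambda|$ shrinks by a factor of at least $e^\lambda$ between jumps. So $|u_\lambda(t^-)|\le\gamma/(e^\lambda-1)\le e^{-\omega}$.

For $\lambda=e^{-\omega}$, the function $y(s)=\gamma S_{\lfloor s\rfloor}-u_\lambda(s)$ is continuous, starts at zero, and satisfies $\dot y=\lambda\sinh(\gamma S_{\lfloor s\rfloor}-y)$. It cannot leave $[-2\gamma W,2\gamma W]$ before time $t$. Hence $|y(t)|\le Te^{-\omega}\sinh(4\gamma W)\le Te^{-2\gamma W}$. The claim follows because $\gamma/(2\omega)=1/(12W)$ and $\gamma W\ge32\ln T$.
\end{proof}

\subsection{Duel}

Algorithm~\ref{alg:duel} cuts time into blocks, each ending when one action has gained about $W$ on the other. Between blocks it makes a small exponential-weights update. Within a block it tilts its play using a fresh Sign-Tracker.

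\begin{algorithm}[H]
\caption{Duel}\label{alg:duel}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\gamma$ and $W\ge2\alpha$. \textbf{Initialization:} $x\leftarrow0$, $h\leftarrow1/384$.
\WHILE{rounds remain}
\STATE Begin a block, and let $S$ denote the running sum of $z_t$ within it. Set $q\leftarrow1/(1+e^{-x})$.
\STATE Start a new Sign-Tracker, and a new alarm with threshold $W$.
\REPEAT
\STATE Obtain the next sign $\sigma$. Play action $2$ with probability $q+q(1-q)\sigma$, and otherwise action $1$.
\STATE Give $z_t$ to the tracker and the query $|S|$ to the alarm.
\UNTIL{the alarm rings}
\STATE Draw $\zeta\in\{-1,1\}$ whose mean is $S/(4W)$ clipped to $[-\frac12,\frac12]$. Set $x\leftarrow x+h\zeta$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dueldp}
Algorithm~\ref{alg:duel} is $7\gamma$-DP, even if it also releases all signs $\sigma$ and $\zeta$ and all ringing times.
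\end{theorem}

\begin{theorem}\label{thm:duelreg}
With clipped alarms, the regret of Algorithm~\ref{alg:duel} after any fixed number $t\le T$ of rounds is at most $1100W+t/W$.
\end{theorem}

\begin{sketch}
Every round belongs to one block, which gives privacy. The usual analysis of exponential weights loses a second-order term of order $hWq(1-q)$ per block. By \eqref{eq:square}, the tilt earns order $Wq(1-q)$ in each completed block, at a cost of $O(1/W)$ per round. For a small constant $h$ this gain covers the loss. The full proofs are in Appendix~\ref{app:duel}.
\end{sketch}

Duel draws at most $2T$ Laplace variables, so clipping changes its regret by at most $2$. With $\gamma=\epsilon/7$ and $W=\max\{2\alpha,\sqrt T\}$, it is $\epsilon$-DP and has regret $O(\sqrt T+\ln(T)/\epsilon)$.

A \emph{tournament} on actions $i_0,\dots,i_k$ is a chain of $k$ independent Duels. The first chooses between $i_0$ and $i_1$. In each round, Duel $j\ge2$ chooses between the current choice of Duel $j-1$ and $i_j$, and the choice of the last Duel is played. Given the randomness of the earlier Duels, Duel $j$ faces a fixed reward sequence. By induction, a tournament with clipped alarms has regret at most
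\begin{equation}\label{eq:tournament}
k\,(1100W+t/W)
\end{equation}
against the best of its actions after $t$ rounds.

\section{Matching Upper and Lower Bounds for $K$ Actions}

\subsection{Scout-Hedge}

Scout-Hedge has one free parameter, the learning rate $\eta$. We fix the constants
\[
a=\tfrac1{3000},\qquad m=32a^{-3},\qquad b=10^{-7}m^{-2},
\]
and set $\gamma=\epsilon/(20m)$, $w=a/\eta$, $W=b/\eta$ and $N=\lceil1000\ln K\rceil$. Throughout, we require
\begin{equation}\label{eq:eta}
\eta\alpha\le b/2 .
\end{equation}
This says that $\eta$ is at most a small constant times $\epsilon/\ln T$. It implies $W\ge2\alpha$ and $\eta\le\gamma$.

An \emph{epoch} consists of $N$ \emph{phases}. At the start of a phase, let $p$ be the Hedge distribution computed from the current epoch's rewards, and draw a pool $I_1,\dots,I_m$ independently from $p$. Count time $t$ from the start of the phase, and let $G_t(i)$ be the reward of action $i$ over the first $t$ rounds of the phase. Define
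\[
B_t=\max_{j\in[m]}G_t(I_j),\qquad D_t(i)=G_t(i)-B_t,\qquad Q_t(j)=G_t(I_j)-\max_{j'\in[m]\setminus\{j\}}G_t(I_{j'}).
\]
Thus $D_t(i)$ is the lead of action $i$ over the pool, and $Q_t(j)$ is the lead of member $j$ over the other members. We measure how far the pool has been overtaken by
\[
H_t(i)=\frac1\gamma\ln\Bigl(1+\sum_{r=1}^te^{\gamma(D_r(i)-w)}\Bigr),\qquad
\nu_t(i)=\frac{p(i)\bigl(e^{\eta H_t(i)}-1\bigr)}{a^2},\qquad
\Lambda_t=\sum_{i=1}^K\nu_t(i).
\]
Here $H_t(i)$ is a smooth version of the largest amount by which the lead of $i$ has exceeded $w$. All three quantities start at zero and increase with $t$.

A \emph{clock} rings at most once, and names an action when it does. If it has not rung before, it rings after round $t$ and names $i$ with probability $(\nu_t(i)-\nu_{t-1}(i))/(1+\Lambda_t)$. By telescoping,
\begin{equation}\label{eq:clock}
\PP\{\text{no ring by }t\}=\frac1{1+\Lambda_t},\qquad
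\PP\{\text{rings at $t$ and names }i\}=\frac{\nu_t(i)-\nu_{t-1}(i)}{(1+\Lambda_{t-1})(1+\Lambda_t)} .
\end{equation}
Each phase uses two clocks. One ends the phase. The other adds one more action, the \emph{scout}, to the pool. The scout does not enter the definitions of $B_t$, $D_t$ and $Q_t$.

\begin{algorithm}[H]
\caption{Scout-Hedge (halted after round $T$)}\label{alg:scout}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $T$, $\epsilon$, and $\eta$ satisfying \eqref{eq:eta}
\FOR{each epoch, and each of its $N$ phases}
\STATE Set $p(i)\propto\exp(\eta\cdot\text{total reward of $i$ since the epoch began})$.
\STATE Draw $I_1,\dots,I_m\sim p$, and start a tournament on them with parameters $\gamma$ and $W$.
\STATE For each $j\in[m]$, start an alarm with threshold $w-\alpha$ on the queries $Q_t(j)$.\label{line:alarm1}
\STATE Start two independent clocks: the scout clock and the stopping clock.
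\FOR{$t=1,2,\dots$ until the stopping clock rings}
\STATE Play the tournament's choice, observe the rewards, and update all subroutines.
\STATE If the scout clock rings and names $i$, add $i$ to the pool. Start an alarm with threshold $\frac1{2\eta}+\alpha$ on the queries $D_r(i)-D_t(i)$ for $r>t$.\label{line:alarm2}
\STATE If the scout clock, or an alarm from Line~\ref{line:alarm1} or~\ref{line:alarm2}, has just rung, start a fresh tournament on the current pool.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Remarks for Algorithm~\ref{alg:scout}.}
(a) Earlier phases affect a clock only through $p$, and $\nu_t$ is linear in $p$. A clock therefore costs $O(\gamma)$ in privacy for the current phase, but only $O(\eta)$ for earlier ones. This is why $\ln T$ and $\Gamma$ add in the regret instead of multiplying. (b) The scout is chosen in proportion to the \emph{growth} of $\nu_t$, so it tends to join while it is still gaining on the pool. (c) Each round takes $O(K)$ arithmetic operations.

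\begin{theorem}\label{thm:scoutdp}
Algorithm~\ref{alg:scout} is $\epsilon$-DP if $\eta\le\epsilon/(6mN)$. For $\delta\in(0,1/4]$, it is $(\epsilon,\delta)$-DP if $\eta\le\epsilon/\bigl(12m\sqrt{2N\ln(1/\delta)}\bigr)$.
\end{theorem}

\begin{sketch}
Within its own phase, a reward vector is read by a constant number of subroutines, at total cost $\epsilon/2$. Each later phase of the same epoch costs $O(\eta)$, and other epochs cost nothing. See Appendix~\ref{app:scoutdp}.
\end{sketch}

\begin{theorem}\label{thm:scoutreg}
The regret of Algorithm~\ref{alg:scout} is at most $\dfrac{1+\ln K}{\eta}+\dfrac mb\,\eta T$.
\end{theorem}

\begin{sketch}
The stopping clock ends a phase before the Hedge potential gains much on $B_t$. A phase typically ends only once $\Lambda_t$ is of order one, and this can happen in two ways. If many actions overtake the pool, then by exchangeability the lead has also changed often within the pool. If few do, then those few have risen far, and with constant probability the scout is one of them and joins early.

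In either case the restarted tournaments gain $\Omega(1/\eta)$ over $B_t$ with constant probability. So $N$ phases earn enough to cover the cost $\ln(K)/\eta$ of a new epoch. See Appendix~\ref{app:scoutreg}.
\end{sketch}

Tuning $\eta$, and subsampling the rounds when $\epsilon<T^{-1/2}$, gives the upper bound. The details are in Appendix~\ref{app:tuning}.

\begin{corollary}\label{cor:upper}
For $T,K\ge2$, $\epsilon\in(0,1]$ and $\delta\in[0,1/4]$,
\[
\Reg^*(T,K,\epsilon,\delta)=O\Bigl(\sqrt{T\ln K}+\frac{\ln K}\epsilon\bigl(\ln(e+\epsilon T)+\Gamma\bigr)\Bigr).
\]
\end{corollary}

\subsection{Lower Bounds}

Both lower bounds hold under the assumptions of Theorem~\ref{thm:main}, and both use only rewards in $\{0,1\}$.

\begin{theorem}\label{thm:lbtime}
$\displaystyle\Reg^*(T,K,\epsilon,\delta)=\Omega\Bigl(\min\Bigl\{T,\ \sqrt{T\ln K}+\frac{\ln K}\epsilon\ln\Bigl(e+\frac{\epsilon T}{\ln K}\Bigr)\Bigr\}\Bigr)$.
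\end{theorem}

\begin{sketch}
Take two actions and keep all rewards at zero until a secret time. After that time, reward action $2$ whenever the learner plays it with probability at most $3/4$. If the regret is small, few rounds are rewarded, yet the learner's play changes at the secret time. Its output then reveals more about that time than group privacy allows. We repeat this game $\log_2K$ times. See Appendix~\ref{app:lbtime}.
\end{sketch}

\begin{theorem}\label{thm:lbselect}
$\displaystyle\Reg^*(T,K,\epsilon,\delta)=\Omega\Bigl(\min\Bigl\{T,\ \frac{\Gamma\ln K}\epsilon\Bigr\}\Bigr)$.
\end{theorem}

\begin{sketch}
Give every action a random mean, so that good actions are rare. Divide time into $\Theta(\ln K)$ periods, and kill each action with probability $1/2$ after each period. Some good action survives to the end, but any particular action the learner finds dies soon. A learner with small regret must thus select $\Omega(\ln K)$ different good actions. Fingerprinting shows that this requires $\Omega(\Gamma\ln(K)/\epsilon)$ rounds. See Appendix~\ref{app:lbselect}.
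\end{sketch}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Corollary~\ref{cor:upper} and $\Reg(T)\le T$. For the lower bound, average Theorems~\ref{thm:lbtime} and~\ref{thm:lbselect}. Then use
\[
\ln(e+\epsilon T)\le\ln(e+\epsilon T/\ln K)+\ln(1+\ln K)
\]
together with $\ln(1+\ln K)\le\min\{\ln K,\sqrt{\ln K}\}\le\Gamma$.
\end{proof}

\section{Conclusion}

Theorem~\ref{thm:main} gives the order of the minimax regret for private full-information learning against an oblivious adversary, in all four parameters at once. The price of privacy is additive, and it exceeds the i.i.d.\ price $\ln(K)/\epsilon$ by a factor of order $\ln(e+\epsilon T)+\Gamma$.

Our constants are far too large for practical use, and a simpler algorithm with the same rate would be valuable. We also assume a known horizon and bound the regret only in expectation. Finally, Sign-Tracker may be useful in other private online problems that need an unbiased response to a running sum but not an accurate one.

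\newpage
\appendix
\begin{center}\Large\textbf{APPENDIX}\end{center}

Appendix~\ref{app:facts} collects standard facts. Appendices~\ref{app:duel} and~\ref{app:scout} analyse Duel and Scout-Hedge, and Appendix~\ref{app:lower} proves the lower bounds.

\section{Useful Facts}\label{app:facts}

\begin{fact}[Group privacy]\label{f:group}
Let an algorithm be $(\epsilon,\delta)$-DP with $\delta\le T^{-2}$. If $X$ and $X'$ differ in $r$ rounds, then $\PP_X\{E\}\le e^{\epsilon r}\bigl(\PP_{X'}\{E\}+\sqrt\delta\bigr)$ for every output event $E$.
\end{fact}

This follows by applying the definition $r$ times and using $r\delta\le T\delta\le\sqrt\delta$.

\begin{fact}[AboveThreshold; Theorem 3.23 of \cite{DR}, rescaled]\label{f:alarm}
An alarm is $2\gamma$-DP if changing one round changes each of its queries by at most $2$.
\end{fact}

\begin{fact}[Composition; Section 3.5 of \cite{DR}]\label{f:comp}
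An adaptive composition of $N$ mechanisms, each $\epsilon_0$-DP, is $N\epsilon_0$-DP. For every $\delta\in(0,1)$ it is also $\bigl(\epsilon_0\sqrt{2N\ln(1/\delta)}+N\epsilon_0(e^{\epsilon_0}-1),\,\delta\bigr)$-DP.
\end{fact}

\begin{fact}[Product rule]\label{f:product}
Let an algorithm consist of subroutines with independent random seeds and discrete outputs. Suppose earlier outputs determine when each subroutine starts and stops, and how its input is computed from the rewards. Then the probability of a transcript $o$ of all outputs is a product with one factor per subroutine. That factor is the probability that the subroutine, run alone on the input dictated by $o$ and the rewards, produces its part of $o$.
\end{fact}

Indeed, by induction over the outputs, the transcript equals $o$ exactly when each of these separate runs produces its part of $o$. These events depend on different seeds.

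\begin{fact}[Hoeffding and Azuma]\label{f:conc}
Let $x>0$. For independent $Y_i\in[0,1]$ and a fixed vector $f$,
\[
\PP\Bigl\{\sum_if_i(Y_i-\E Y_i)>x\|f\|_2\Bigr\}\le e^{-2x^2}.
\]
A sum of $L$ martingale differences, each bounded by $c$ in absolute value, is at least $x$ with probability at most $e^{-x^2/(2c^2L)}$.
\end{fact}

\section{Proofs for Duel}\label{app:duel}

\begin{proof}[Proof of Theorem~\ref{thm:dueldp}]
Fix a transcript, and let the streams differ in round $t_0$. The transcript determines the block containing $t_0$ and every value of $q$. Only three factors in Fact~\ref{f:product} depend on $z_{t_0}$: those of that block's tracker, alarm and sign $\zeta$.

The first two change by factors of at most $e^{4\gamma}$ and $e^{2\gamma}$, by Theorem~\ref{thm:trackerdp} and Fact~\ref{f:alarm}. Each value of $\zeta$ has probability at least $1/4$, and this probability moves by at most $1/(4W)$. So the third changes by a factor of at most $1+1/W\le e^\gamma$.
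\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:duelreg}]
Condition on the noise of the alarms. This fixes the blocks, and it does not affect the trackers or the signs $\zeta$. Let $S^{(j)}$ be the sum of block $j$, with the last block cut off at round $t$. Let $q_j$ be the value of $q$ in block $j$, and put $v_j=q_j(1-q_j)\le1/4$.

By (A1), every completed block has $|S^{(j)}|\ge W/2$. By (A2), every partial sum within a block has absolute value at most $W+\alpha+1\le2W$. The tracker of block $j$ is independent of $q_j$. By Theorem~\ref{thm:trackermean} and \eqref{eq:square}, Duel's expected reward minus the reward of action $1$ is therefore at least
\begin{equation}\label{eq:duelgain}
\sum_j\E\Bigl[q_jS^{(j)}+v_j\frac{(S^{(j)})^2}{24W}\Bigr]-\frac t{96W}-\frac14 .
\end{equation}

Let $\psi(x)=\ln(1+e^x)$, so that $\psi'=q$, $\psi''=q(1-q)$ and $|(\ln\psi'')'|\le1$. Since $e^h\le2$, Taylor's theorem gives $\psi(x+h\zeta)\le\psi(x)+qh\zeta+q(1-q)h^2$. Let $x_j$ be the value of $x$ in block $j$. For a completed block, $\E\zeta=S^{(j)}/(4W)$, and hence
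\[
\frac{4W}h\,\E[\psi(x_{j+1})-\psi(x_j)]\le\E\Bigl[q_jS^{(j)}+v_j\frac W{96}\Bigr]\le\E\Bigl[q_jS^{(j)}+v_j\frac{(S^{(j)})^2}{24W}\Bigr].
\]

Let $S'$ be the sum over all completed blocks. The final value of $x$ has mean $hS'/(4W)$, and $\psi(x)\ge\max\{0,x\}$. By telescoping, the completed blocks contribute at least $\max\{0,S'\}-4W\ln(2)/h$ to \eqref{eq:duelgain}. An unfinished block with sum $S''$ contributes at least $\max\{0,S''\}-2W$.

The best action beats action $1$ by $\max\{0,S'+S''\}\le\max\{0,S'\}+\max\{0,S''\}$. So the regret is at most $(1536\ln2+2)W+\frac14+\frac t{96W}\le1100W+t/W$.
\end{proof}

\section{Proofs for Scout-Hedge}\label{app:scout}

\subsection{Proof of Theorem~\ref{thm:scoutdp}}\label{app:scoutdp}

We prove privacy for the transcript of all subroutine outputs, which includes the pool samples and the choices of every Duel. Let the reward sequences differ in round $t_0$.

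We begin with an observation about clocks. Suppose every increment $\nu_t(i)-\nu_{t-1}(i)$ changes by a factor in $[e^{-x},e^x]$. Then so does every $1+\Lambda_t$. By \eqref{eq:clock}, the probability of each outcome of a clock changes by a factor in $[e^{-3x},e^{3x}]$.

\paragraph{The phase containing $t_0$.}
Fix a transcript up to the end of this phase. The distribution $p$ does not depend on round $t_0$, and each $D_t(i)$ changes by at most $2$. Fix $i$, and write $e_t=e^{\gamma(D_t(i)-w)}$ and $\kappa=\eta/\gamma\in(0,1]$. Then
\[
e^{\eta H_t(i)}-e^{\eta H_{t-1}(i)}=\kappa\,e_t\int_0^1\Bigl(1+\sum_{r=1}^{t-1}e_r+ye_t\Bigr)^{\kappa-1}dy .
\]
Both $e_t$ and the integrand change by factors in $[e^{-2\gamma},e^{2\gamma}]$. By the observation, each of the two clocks has privacy loss at most $12\gamma$.

The queries of the at most $m+1$ alarms in Lines~\ref{line:alarm1} and~\ref{line:alarm2} change by at most $2$. For the scout's query, this is seen by writing it as $(G_r(i)-G_t(i))-B_r+B_t$. Each of the three terms changes by at most $1$, and no round affects both the first and the third.

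Round $t_0$ is also read by one tournament, which has at most $m$ Duels. With the transcript fixed, the input of each Duel changes in at most one round. By Facts~\ref{f:alarm} and~\ref{f:product} and Theorem~\ref{thm:dueldp}, the privacy loss so far is at most
\[
24\gamma+2(m+1)\gamma+7m\gamma\le10m\gamma=\epsilon/2 .
\]

\paragraph{Later phases.}
Condition on the transcript before a later phase of the same epoch. Round $t_0$ affects this phase only through $p$, and it changes each $p(i)$ by a factor in $[e^{-2\eta},e^{2\eta}]$. Only the $m$ samples and the two clocks use $p$. By Fact~\ref{f:product}, the phase is $\epsilon_0$-DP with $\epsilon_0=2m\eta+12\eta\le3m\eta$.

There are fewer than $N$ such phases. Given their transcript, later epochs do not depend on round $t_0$. Under the first condition of the theorem, $N\epsilon_0\le\epsilon/2$. Under the second, Fact~\ref{f:comp} shows that the later phases together are $(\epsilon/4+\epsilon^2/16,\delta)$-DP. Adding the loss $\epsilon/2$ from above proves both claims.\qed

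\subsection{Proof of Theorem~\ref{thm:scoutreg}}\label{app:scoutreg}

At most $2m+1$ alarms are active in any round, so the algorithm draws at most $6mT$ Laplace variables. Clipping all of them changes the run with probability at most $6m/T$, and changes the regret by at most $6m\le1/(2\eta)$. From now on, all alarms are clipped.

Consider a phase of length $\tau$. The restarts of the tournament divide it into at most $m+3$ \emph{segments}. Let $V$ be the sum, over these segments, of the largest reward earned in the segment by an action of its pool. Following a single pool member throughout shows that $V\ge B_\tau$. Let
\[
\Phi=\frac1\eta\ln\sum_ip(i)e^{\eta G_\tau(i)}
\]
be the increase of the Hedge potential during the phase. We call the phase \emph{last} if it contains round $T$. The next lemma is the core of the proof.

\begin{lemma}\label{lem:phase}
Conditionally on everything that happened before the phase,
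\[
\E[V-\Phi]\ge\frac1{800\eta}-\frac{\PP\{\text{the phase is last}\}}{2\eta}.
\]
\end{lemma}

\begin{proof}
The conditioning fixes $p$ and the number $T'$ of remaining rounds. The rewards are fixed in advance. So once $I_1,\dots,I_m$ are drawn, $D_t$, $Q_t$, $H_t$ and $\Lambda_t$ are determined for all $t\le T'$, whether or not the phase lasts that long. We may likewise imagine that both clocks run up to time $T'$.

By \eqref{eq:eta}, we have $\eta\alpha\le a^2/8$ and $1\le\alpha\le w/4$. Let $\bar D_t(i)=\max_{0\le r\le t}D_r(i)$. Since $\ln(T+1)/\gamma\le\alpha$,
\begin{equation}\label{eq:sandwich}
\max\{0,\bar D_t(i)-w\}\le H_t(i)\le\max\{0,\bar D_t(i)-w\}+\alpha .
\end{equation}
Also $D_t(i)\le D_{t-1}(i)+1$, and therefore
\begin{equation}\label{eq:step}
H_t(i)-H_{t-1}(i)\le1+\alpha\le2\alpha .
\end{equation}

\paragraph{Step 1: the potential gains little on the pool.}
By \eqref{eq:sandwich}, $D_\tau(i)\le H_{\tau-1}(i)+w+1$. Hence
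\[
\Phi\le B_\tau+w+1+\frac1\eta\ln(1+a^2\Lambda_{\tau-1}).
\]
By \eqref{eq:clock}, $\PP\{\Lambda_{\tau-1}>x\}\le1/(1+x)$ for all $x\ge0$. Consequently
\[
\E\ln(1+a^2\Lambda_{\tau-1})\le\int_0^\infty\frac{a^2\,dx}{(1+a^2x)(1+x)}=\frac{2a^2\ln(1/a)}{1-a^2}\le a .
\]
Thus $\E[\Phi-B_\tau]\le3w=1/(1000\eta)$.

\paragraph{Step 2: two ways to earn a surplus.}
Call the phase \emph{successful} if $V\ge B_\tau+1/(2\eta)$. Note that $V$ is at least the reward of any sequence of pool actions that switches only between segments. Note also that, for $t\le\tau$, a pool member attaining $B_\tau$ earns at least $B_\tau-B_t$ over the rounds $(t,\tau]$. Let $k=1+1/a$.

\emph{(i) The phase is successful if $k$ alarms from Line~\ref{line:alarm1} ring by time $\tau$.}
By (A1), when alarm $j$ rings, $I_j$ leads the other members by at least $w-2\alpha\ge w/2$. So the ringing times are distinct. Write them as $t_1<\dots<t_k$, with indices $j_1,\dots,j_k$.

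Follow $I_{j_1}$ up to $t_1$, which earns $B_{t_1}$. For $r\ge2$, follow $I_{j_r}$ over $(t_{r-1},t_r]$. It trails by at least $w/2$ at time $t_{r-1}$ and leads at time $t_r$, so it earns at least $B_{t_r}-B_{t_{r-1}}+w/2$. Finally, earn at least $B_\tau-B_{t_k}$ over $(t_k,\tau]$. The total is at least $B_\tau+(k-1)w/2=B_\tau+1/(2\eta)$.

\emph{(ii) The phase is successful if the scout's alarm rings by time $\tau$.}
Let the scout $i$ join at time $t$, and let its alarm ring at time $r$. Earn $B_t$ up to time $t$, follow $i$ over $(t,r]$, and earn at least $B_\tau-B_r$ afterwards. The total is at least $B_\tau+D_r(i)-D_t(i)$. By (A1), this is at least $B_\tau+1/(2\eta)$.

\paragraph{Step 3: either the lead changes often or few actions overtake the pool.}
Let $t^*$ be the first $t\le T'$ with $\Lambda_t\ge1$, if there is one. In that case put $A=\{i:\bar D_{t^*}(i)\ge w\}$. Let $\mathcal E$ be the event that $t^*$ exists and fewer than $k$ indices $j$ satisfy $\max_{t\le t^*}Q_t(j)\ge w$. These objects depend only on $I_1,\dots,I_m$. We claim that
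\begin{equation}\label{eq:ghost}
\PP\{\mathcal E\text{ and }p(A)>a^2/8\}\le1/2 .
\end{equation}

To prove this, draw an extra independent sample $I_0\sim p$. For $j\in\{0,\dots,m\}$, let $\rho_j$ be the first $t\le T'$ at which $G_t(I_j)$ exceeds each of the other $m$ values $G_t(I_{j'})$ by at least $w$. Set $\rho_j=\infty$ if there is no such time. The finite $\rho_j$ are distinct. Let $F_j$ be the event that $\rho_j$ is finite and fewer than $k$ of the other times are smaller. At most $k$ of the events $F_j$ occur together, so exchangeability gives $\PP\{F_0\}\le k/(m+1)\le a^2/16$.

Suppose $\mathcal E$ holds and $I_0\in A$. Then $\rho_0\le t^*$, and every $j\ge1$ with $\rho_j<\rho_0$ has $Q_{\rho_j}(j)\ge w$. There are fewer than $k$ such $j$, so $F_0$ occurs. Thus $\E[\one_{\mathcal E}\,p(A)]\le a^2/16$, and Markov's inequality gives \eqref{eq:ghost}.

\paragraph{Step 4: if few actions overtake the pool, the scout is often early.}
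Fix a pool for which $t^*$ exists and $p(A)\le a^2/8$. Write $M(i)=e^{\eta H_{t^*}(i)}$. By \eqref{eq:step},
\[
1+a^2\Lambda_{t^*}\le e^{2\eta\alpha}(1+a^2\Lambda_{t^*-1})\le e^{a^2/4}(1+a^2)\le1+2a^2 ,
\]
so $\Lambda_{t^*}\le2$. By \eqref{eq:sandwich}, the actions outside $A$ contribute at most $(e^{\eta\alpha}-1)/a^2\le1/4$ to $\Lambda_{t^*}$. Hence $\sum_{i\in A}\nu_{t^*}(i)\ge3/4$.

Call a pair $(t,i)$ with $t\ge1$ \emph{early} if $H_t(i)\le H_{t^*}(i)-1/\eta$. For such a pair, $H_{t^*}(i)>\alpha$, and \eqref{eq:sandwich} gives
\[
\bar D_{t^*}(i)\ge w+H_{t^*}(i)-\alpha\ge\bar D_t(i)+\frac1\eta-\alpha\ge\bar D_t(i)+\frac1{2\eta}+2\alpha .
\]
So if the scout clock rings at $t$ and names $i$, then the scout's alarm rings by time $t^*$, by (A2), provided that $\tau\ge t^*$.

Next we show that, for every $i$,
\begin{equation}\label{eq:early}
\sum_{t:\,(t,i)\text{ early}}\bigl(\nu_t(i)-\nu_{t-1}(i)\bigr)\ge\frac{p(i)}{a^2}\Bigl(\frac{M(i)}3-1\Bigr)=\frac{\nu_{t^*}(i)}3-\frac{2p(i)}{3a^2}.
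\end{equation}
This is trivial if $M(i)\le3$. Otherwise, let $t\ge0$ be the last time with $H_t(i)\le H_{t^*}(i)-1/\eta$. The left side of \eqref{eq:early} equals $\nu_t(i)$. By \eqref{eq:step}, $e^{\eta H_t(i)}\ge M(i)e^{-1-2\eta\alpha}\ge M(i)/3$, which proves \eqref{eq:early}.

Summed over $i\in A$, the right side of \eqref{eq:early} is at least $\frac14-\frac1{12}=\frac16$. The denominators in \eqref{eq:clock} are at most $9$ for $t\le t^*$. So the scout clock produces an early pair with probability at least $1/54$.

\paragraph{Step 5: combining the cases.}
Fix a pool outside the event in \eqref{eq:ghost}. If $t^*$ exists, then $\PP\{\tau\ge t^*\}=1/(1+\Lambda_{t^*-1})\ge1/2$. There are three cases.
\begin{itemize}
\item If $t^*$ does not exist, the phase is last with probability at least $1/(1+\Lambda_{T'})\ge1/2$.
\item If $t^*$ exists and $\mathcal E$ fails, then by (A2) and Step 2(i) the phase is successful whenever $\tau\ge t^*$.
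\item Otherwise $p(A)\le a^2/8$. The two clocks are independent given the pool. By Steps 4 and 2(ii), the phase is successful with probability at least $1/108$.
\end{itemize}
By \eqref{eq:ghost}, the phase is thus successful or last with probability at least $1/216$. Since $V\ge B_\tau$ always holds,
\[
\E[V-B_\tau]\ge\frac1{2\eta}\Bigl(\frac1{216}-\PP\{\text{the phase is last}\}\Bigr).
\]
The lemma follows from Step 1, because $\frac1{432}-\frac1{1000}\ge\frac1{800}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scoutreg}]
Let $P\le T$ be the number of phases. The sums of $\Phi$ and $V$ below run over all phases.

Within an epoch, the terms $\Phi$ telescope to $\eta^{-1}\ln\bigl(K^{-1}\sum_ie^{\eta G(i)}\bigr)$, where $G(i)$ is the reward of $i$ in that epoch. This is at least $\max_iG(i)-\ln(K)/\eta$. There are at most $1+P/N$ epochs, so
\begin{equation}\label{eq:sum1}
\max_i\sum_{t=1}^TX_i(t)-\E\sum\Phi\le\frac{\ln K}\eta+\frac{\E P}{1000\eta}.
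\end{equation}
Exactly one phase is last, so Lemma~\ref{lem:phase} gives
\begin{equation}\label{eq:sum2}
\E\sum\Phi-\E\sum V\le\frac1{2\eta}-\frac{\E P}{800\eta}.
\end{equation}
The phases, segments and pools do not depend on the randomness inside the tournaments. We may therefore condition on them and apply \eqref{eq:tournament} to every segment:
\begin{equation}\label{eq:sum3}
\E\sum V-\E\sum_{t=1}^TX_{J_t}(t)\le1100\,m(m+3)W\,\E P+\frac{mT}W\le\frac{\E P}{4000\eta}+\frac mb\,\eta T .
\end{equation}
When we add \eqref{eq:sum1}--\eqref{eq:sum3}, the terms in $\E P$ cancel. Adding the cost $1/(2\eta)$ of clipping completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:upper}}\label{app:tuning}

Take $\eta=c\min\{\sqrt{\ln(K)/T},\ \epsilon/\ln T,\ \epsilon/\Gamma\}$ for a small universal $c>0$. Then \eqref{eq:eta} holds, and so does one of the conditions of Theorem~\ref{thm:scoutdp}. By Theorem~\ref{thm:scoutreg}, the regret is
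\begin{equation}\label{eq:tuned}
O\Bigl(\sqrt{T\ln K}+\frac{\ln K}\epsilon(\ln T+\Gamma)\Bigr).
\end{equation}
If $\epsilon^2T\ge1$, then $\ln T\le2\ln(\epsilon T)$ and we are done. If $\epsilon T\le2$, the trivial bound $T\le2/\epsilon$ suffices.

In the remaining case we use amplification by subsampling \cite{BBG}. Group the rounds into $T'=\lceil T/s\rceil$ batches of size $s=\lfloor1/(\epsilon^2T)\rfloor$, padding the last batch with zero vectors. Then $4\le T'\le3(\epsilon T)^2$. Run the tuned algorithm for $T'$ rounds with parameters $(\epsilon',\delta)$, where $\epsilon'=\epsilon s/2\le1$. Play each of its actions for a whole batch, and then give it one reward vector of that batch, chosen uniformly and kept secret.

For privacy, let $X$ and $X'$ differ in one round, and fix an output event $E$. Let $\pi$ and $\pi'$ be the probabilities of $E$ under $X$ and $X'$, given that this round is sampled. Under $X'$, the probability of $E$ given any sample from this batch is at least $e^{-\epsilon'}(\pi-\delta)$. Hence $\pi\le e^{\epsilon'}\min\{\pi',\PP_{X'}\{E\}\}+\delta$, and
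\[
\PP_X\{E\}-\PP_{X'}\{E\}=\frac{\pi-\pi'}s\le\frac{e^{\epsilon'}-1}s\,\PP_{X'}\{E\}+\delta\le\epsilon\,\PP_{X'}\{E\}+\delta .
\]
So the batched algorithm is $(\epsilon,\delta)$-DP.

The action played in a batch is independent of the vector sampled from that batch. The regret is therefore at most $s$ times the bound \eqref{eq:tuned} for $T'$ and $\epsilon'$. This proves the corollary, since $s^2T'=O(\epsilon^{-2})$, $s/\epsilon'=2/\epsilon$ and $\ln T'=O(\ln(\epsilon T))$.\qed

\section{Proofs for the Lower Bounds}\label{app:lower}

The auxiliary notation in this appendix is independent of that used for the algorithms.

\subsection{Proof of Theorem~\ref{thm:lbtime}}\label{app:lbtime}

\begin{lemma}\label{lem:two}
Let $T\ge1$, $\epsilon\in(0,1]$ and $\delta\le T^{-2}$. Every $(\epsilon,\delta)$-DP algorithm for two actions has regret $\Omega\bigl(\min\{T,\sqrt T+\ln(e+\epsilon T)/\epsilon\}\bigr)$ on some reward sequence.
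\end{lemma}

\begin{proof}
Rewarding one uniformly random action in each round gives the usual $\Omega(\sqrt T)$ bound. It remains to prove $\Omega(\min\{T,\ln(e+\epsilon T)/\epsilon\})$.

Run the algorithm on the all-zero sequence. Some action, say action $2$, is played with probability at most $1/2$ in every round of a set $\mathcal T$ with $|\mathcal T|\ge T/2$. To \emph{mark} a round is to give it the reward vector $(0,1)$. Unmarked rounds have reward vector $(0,0)$.

\paragraph{Step 1: short horizons.}
Mark the first $\min\{|\mathcal T|,\lceil1/(4\epsilon)\rceil\}$ rounds of $\mathcal T$. At most $1/(4\epsilon)$ marks precede any marked round. By Fact~\ref{f:group}, action $2$ is played in such a round with probability at most $e^{1/4}(1/2+1/T)$. This is below $0.81$ if $T\ge8$. If $T<8$, the first marked round alone gives regret at least $1/2$.

The regret is thus $\Omega(\min\{T,1/\epsilon\})$. We may now assume that $\epsilon T$ exceeds any fixed constant.

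\paragraph{Step 2: the hard sequences.}
Let $L=\lfloor\frac12\log_2(\epsilon T)\rfloor$, $c=4\cdot10^{-7}$ and $k=\lceil cL/\epsilon\rceil$. Split an initial part of $\mathcal T$ into $2^L$ consecutive cells, each of $\lfloor T/2^{L+1}\rfloor$ rounds. For large $\epsilon T$, each cell has at least $32k$ rounds.

For each cell $s$, define a sequence $X^s$ round by round. Mark nothing before cell $s$. From that cell on, mark $t\in\mathcal T$ exactly when the algorithm, given the rewards defined so far, plays action $2$ in round $t$ with probability at most $3/4$. This rule does not use the realized actions, so $X^s$ is a fixed sequence.

If some $X^s$ has at least $k$ marks, its regret is at least $k/4$, as required. Suppose instead that every $X^s$ has fewer than $k$ marks.

\paragraph{Step 3: the output reveals $s$.}
Let $Y_{s'}$ be the fraction of rounds in cell $s'$ in which action $2$ is played. Under $X^s$, we have $\E Y_{s'}\le0.5$ for $s'<s$ and $\E Y_{s'}\ge\frac34\cdot\frac{31}{32}\ge0.7$ for $s'>s$.

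View the cells, in order, as the leaves of a complete binary tree of depth $L$. Let $\beta_j=1$ if the depth-$j$ ancestor of $s$ is a left child, and $\beta_j=-1$ otherwise. Let $Y^{(j)}$ be the average of $Y$ over the leaves below the sibling of that ancestor. Define
\[
Z_s(Y)=\sum_{j=1}^L\beta_j\bigl(Y^{(j)}-0.6\bigr).
\]
Under $X^s$, each term has mean at least $0.1$, and $Z_s\le L$. Hence $\PP_{X^s}\{Z_s\ge0.05L\}\ge0.05$.

\paragraph{Step 4: no output fits many values of $s$.}
Now fix $Y\in[0,1]^{2^L}$ and draw $s$ uniformly. The average $A_j$ of $Y$ below the depth-$j$ ancestor of $s$ is a martingale in $j$. Its increments $d_j=A_j-A_{j-1}$ satisfy $|d_j|\le1/2$ and $Y^{(j)}=A_{j-1}-d_j$. We have $|d_j|\le0.025+10d_j^2$ and
\[
\sum_jd_j^2=A_L^2-A_0^2-2\sum_jA_{j-1}d_j\le1-2\sum_jA_{j-1}d_j .
\]
Therefore
\[
Z_s(Y)\le0.025L+10+\sum_{j=1}^L\bigl(\beta_j(A_{j-1}-0.6)-20A_{j-1}d_j\bigr).
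\]
The summands are martingale differences bounded by $11$. For $L\ge1000$, the event $Z_s\ge0.05L$ forces their sum to be at least $0.015L$. By Fact~\ref{f:conc}, this has probability at most $e^{-2cL}$.

On the all-zero sequence, $Y$ is independent of $s$, so the same bound holds there. Each $X^s$ differs from that sequence in at most $cL/\epsilon$ rounds, and $\sqrt\delta\le1/T\le4^{-L}$. Apply Fact~\ref{f:group} and average over $s$ to get
\[
0.05\le e^{cL}\bigl(e^{-2cL}+4^{-L}\bigr).
\]
This is false for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbtime}]
Let $d=\min\{T,\lfloor\log_2K\rfloor\}$. Label the actions with strings in $\{1,2\}^d$, using every string at least once. Take $d$ consecutive intervals of $T_1=\lfloor T/d\rfloor\ge T/(2d)$ rounds, and set all later rewards to zero. In interval $j$, let the reward of an action depend only on the $j$th symbol of its label.

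Once the rewards of the earlier intervals are fixed, the $j$th symbols of the actions played in interval $j$ define an $(\epsilon,\delta)$-DP algorithm for two actions. Choose the rewards of that interval by Lemma~\ref{lem:two}. Some action has the best symbol in every interval, so the regrets add up to
\[
\Omega\Bigl(\min\Bigl\{dT_1,\ d\sqrt{T_1}+\frac d\epsilon\ln(e+\epsilon T_1)\Bigr\}\Bigr).
\]
If $d=T$, this is $\Omega(T)$. Otherwise $d=\Theta(\ln K)$, and it is the claimed bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lbselect}}\label{app:lbselect}

Let $n=\lfloor\frac14\log_2K\rfloor$. If $n$ is bounded by a constant, or if $T<n$, the claim follows from Theorem~\ref{thm:lbtime}. So assume that $n$ is large and $T\ge n$. Define
\[
D=\min\Bigl\{\frac n{10^4},\ \ln\frac1\delta\Bigr\},\qquad
g=\Bigl\lfloor\frac{n^{3/2}}{50\sqrt D}\Bigr\rfloor,\qquad
\ell=\Bigl\lfloor\frac1n\min\Bigl\{T,\frac{gD}{8\epsilon}\Bigr\}\Bigr\rfloor,\qquad T_0=n\ell .
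\]
Since $\delta\le T^{-2}\le n^{-2}$, we have $D\ge2\ln n\ge4$. Also $g\ge2n$, so $\ell\ge1$ and $T_0=\Omega(\min\{T,\Gamma\ln(K)/\epsilon\})$. We construct a random reward sequence on which every $(\epsilon,\delta)$-DP algorithm has average regret $\Omega(T_0)$.

\paragraph{Step 1: the construction.}
Independently for each action $i$, draw a mean $\mu_i\sim\mathrm{Beta}(n,n)$ and then i.i.d.\ bits $Y_{1,i},\dots,Y_{g,i}$ with mean $\mu_i$. Independently of these, draw i.i.d.\ lifetimes $L_i$ with $\PP\{L_i\ge j\}=2^{1-j}$ for $j\ge1$, and i.i.d.\ uniform row indices $\rho_1,\dots,\rho_{T_0}\in[g]$.

Split the first $T_0$ rounds into $n$ periods of length $\ell$. For a round $t$ in period $j$, set
\[
X_i(t)=Y_{\rho_t,i}\,\one\{L_i\ge j\}.
\]
All rewards after round $T_0$ are zero.

A $\mathrm{Beta}(n,n)$ variable is distributed as the median of $2n-1$ uniform variables, so it is at least $3/4$ with probability at least $4^{-n}$. Each action thus has $\mu_i\ge3/4$ and $L_i\ge n$ with probability at least $8^{-n}$. As $K\ge16^n$, such an action exists with probability at least $1-e^{-2^n}$. Conditioning on the means and lifetimes, we get
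\begin{equation}\label{eq:best}
\E\max_i\sum_tX_i(t)\ge0.74\,T_0 .
\end{equation}

\paragraph{Step 2: the learner's useful plays are spread out.}
Let $f_j(i)$ be the fraction of rounds in period $j$ in which $i$ is played, multiplied by $\one\{L_i\ge j\}$. Put $f=f_1+\dots+f_n$, so that $\|f\|_1\le n$.

The vector $f_j$ depends on the lifetimes only through the values $\min\{L_i,j\}$. Hence, for $j\le j'$,
\[
\E\langle f_j,f_{j'}\rangle\le\E\sum_if_j(i)\one\{L_i\ge j'\}\le2^{j-j'} .
\]
Summing over $j$ and $j'$ gives $\E\|f\|_2^2\le3n$.

\paragraph{Step 3: a high reward requires correlation with the rows.}
Let $S_i=\sum_{\rho=1}^gY_{\rho,i}$, and for each row $\rho$ let $Z_\rho=\sum_if(i)(Y_{\rho,i}-\mu_i)$. The index $\rho_t$ is independent of the triple formed by $J_t$, the bits and the lifetimes. So
\[
\E\sum_tX_{J_t}(t)=\frac\ell g\,\E\sum_if(i)S_i\le\frac{T_0}2+\frac\ell g\,\E\sum_if(i)\Bigl(S_i-\frac g2\Bigr).
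\]
Given all the bits $Y$, the vector $f$ is independent of the means, and $\E[\mu_i\mid Y]=(n+S_i)/(2n+g)$. It follows that $\E[S_i-g\mu_i\mid Y,f]=\frac{2n}{2n+g}(S_i-g/2)$. The $Z_\rho$ have equal means by symmetry, so
\begin{equation}\label{eq:learner}
\E\sum_tX_{J_t}(t)\le\frac{T_0}2+\ell\Bigl(1+\frac g{2n}\Bigr)\E Z_1 .
\end{equation}

\paragraph{Step 4: privacy limits this correlation.}
Let $r$ be the number of rounds with $\rho_t=1$, and let $X'$ be obtained from $X$ by setting those rounds to zero. Define $f'$ like $f$, from a run on $X'$ and with the same lifetimes. Given the means and the row indices, $f'$ is independent of the first row of bits. By Fact~\ref{f:conc}, the event
\[
\sum_if'(i)(Y_{1,i}-\mu_i)>\tfrac12\sqrt D\,\|f'\|_2
\]
has conditional probability at most $e^{-D/2}$.

For each outcome of the construction in Step 1, this event is a set of action sequences. Apply Fact~\ref{f:group} to that set, and then average, first with the row indices held fixed. Since $\sqrt\delta\le e^{-D/2}$, we obtain
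\[
\PP\Bigl\{Z_1>\tfrac12\sqrt D\,\|f\|_2\Bigr\}\le2e^{-D/2}\,\E e^{\epsilon r}.
\]
The count $r$ is binomial with mean $T_0/g$, so $\E e^{\epsilon r}\le e^{2\epsilon T_0/g}\le e^{D/4}$. The probability above is thus at most $2e^{-D/4}\le2/\sqrt n$. Using $Z_1\le n$ and Step 2,
\[
\E Z_1\le\tfrac12\sqrt{3nD}+2\sqrt n\le3\sqrt{nD}.
\]
Substituting into \eqref{eq:learner} gives
\[
\E\sum_tX_{J_t}(t)\le T_0\Bigl(\frac12+3\sqrt{\frac Dn}+\frac{3g\sqrt D}{2n^{3/2}}\Bigr)\le0.56\,T_0 .
\]
By \eqref{eq:best}, the regret averaged over the construction is at least $0.18\,T_0$. Some fixed reward sequence therefore has at least this regret.\qed

\end{document}
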